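# A SQUARE-ROOT LAW FOR AMORTIZED COMPOSITION OF DIFFUSION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cache of samples from a composition of diffusion models can make later samples cheaper, but it has been unknown how large the saving can be if the outputs must still look independent. We determine it. Let $\Lambda$ be the effective number of modes that the composition uses at its stopping noise level. For products of experts and other monotone analytic rules, $\widetilde O(\Lambda)$ composed samples and $\widetilde O(\sqrt{N\Lambda})$ calls to individual constituents produce $N\ge\Lambda$ outputs whose *joint* law is close in total variation to that of $N$ independent target samples. The bound does not depend on the dimension or on the overlap of the constituents, and no model is called after the cache is built. We prove a lower bound that matches up to logarithmic factors. We also show that black-box distillation needs nearly $\min\{N,(N\Lambda)^{2/3}\}$ calls, so no independently sampled student attains the optimal rate.

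## 1 INTRODUCTION

Inference-time composition turns pretrained diffusion models with densities $q_1,\dots,q_I$ into a sampler for

$$\pi(x)\propto F\big(q_1(x),\dots,q_I(x)\big).\tag{1}$$

Products of experts and classifier-free guidance are the main examples. Accurate samplers for (1) rely on MCMC, particle systems or replica exchange, and they are costly (Du et al., 2023; Skreta et al., 2025; He et al., 2026).

AmCo (Anonymous, 2026) proposes to run such a sampler only a few times. It caches the resulting anchors *together with their constituent density values*, and uses them to steer a single constituent. Its cost is still linear in the number $N$ of outputs. Its analysis concerns the denoiser at a fixed point as the cache grows, and does not describe the law of the outputs.

This leaves open how many independent samples a cache is worth. Correct marginals cannot be the criterion, because $N$ copies of one anchor have them. We require

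$$\mathrm{TV}\big(\mathrm{Law}(X_1,\dots,X_N),\ \pi^{\otimes N}\big)\le\varepsilon.\tag{2}$$

Under (2), samples alone can be multiplied by at most a constant factor, even for a biased coin (Axelrod et al., 2020). We show that density values change the answer: a cache of size $k\ge\Lambda$ is worth about $k^2/\Lambda$ samples.

Our contributions are:

- We give a sampler that satisfies (2) with $\widetilde O(\sqrt{N\Lambda})$ calls in any dimension. Only $\widetilde O(\Lambda)$ of them run the base composition method (Theorem 1).
- We prove that this rate is optimal up to logarithms. It remains optimal up to $N^{o(1)}$ when exact scores at all noise levels are available (Theorem 2).
- We prove a polynomially larger lower bound for every method that builds a student from calls and then samples it independently (Theorem 3).

## 2 Background and Problem Setup

### 2.1 Constituent Models

As in the practical version of AmCo (its Algorithm 2), the composition is formed at a positive noise level. Thus $q_i=\mu_i*\phi$, where $\mu_i$ is an arbitrary distribution on $\mathbb R^d$ and $\phi$ is a Gaussian density. We take $\phi$ to be standard, although the bound on calls in Theorem 1 uses only that it is known and positive. Write

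$$\mu_i(d\theta\mid x)=\frac{\phi(x-\theta)\,\mu_i(d\theta)}{q_i(x)}.$$

We count three kinds of calls.

- An **anchor call** runs the base composition method and returns a fresh sample from $\pi$.
- A **density call** $(i,x)$ returns $\tilde q_i(x)$, where $\tilde q_i$ is a fixed function with $|\tilde q_i/q_i-1|\le\delta$.
- A **denoising call** $(i,x)$ runs constituent $i$ backward from $x$ and returns a fresh sample from $\mu_i(\cdot\mid x)$.

Section 3.5 converts the last two into score evaluations.

### 2.2 Composition Rules and Effective Modes

A rule $F:(0,\infty)^I\to(0,\infty)$ is **$A$-regular**, for $A\ge1$, if it extends holomorphically to $\Omega=\{\zeta:|\arg\zeta_i|<1/A\text{ for all }i\}$ and, for every positive vector $q$,

$$\left|\frac{F(q_1e^{z_1},\dots,q_Ie^{z_I})}{F(q)}-1\right|\le\frac12\qquad\text{whenever }z\in\mathbb C^I,\ \max_i|z_i|<1/A.\tag{3}$$

It is **monotone** if it is nondecreasing in each argument. Products $\prod_iq_i^{w_i}$ are regular with $A=1+3\sum_i|w_i|$, and are monotone when all $w_i\ge0$. Mixtures and harmonic means are also regular and monotone.

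Draw $X\sim\pi$ and $\Theta_i\sim\mu_i(\cdot\mid X)$, and let $\nu_i$ be the law of $\Theta_i$. The instance is **$(\Lambda,\delta)$-bounded** if, for every $i$,

$$\mathbb P\big(\ell_i(X,\Theta_i)>\Lambda\big)\le\delta,\qquad \ell_i(x,\theta):=\frac{d\mu_i(\cdot\mid x)}{d\nu_i}(\theta).\tag{4}$$

So $\log\Lambda$ is a high-probability version of the mutual information between a sample and its denoising. If $\Theta_i$ takes each of its values with probability at least $1/\Lambda$, then (4) holds. Modes of $\mu_i$ that the composition almost never uses do not count. Section 4.1 treats continuous data.

## 3 Jointly Amortized Composition

The method is rejection sampling in which the density evaluations are simulated from the cache. Put $L=\log(1/\delta)$ and

$$M=\lceil64\Lambda L\rceil,\qquad n=\lceil C_2(N+\Lambda L^3)\rceil,\qquad k=\lceil C_1\sqrt{n\Lambda L^3}\rceil,$$

$$\lambda=k\Lambda L,\qquad s=\sqrt{2L},\qquad\tau=\frac1{32As}.$$

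The constants depend only on $A$ and $I$. We take $C_2\ge C_1^2$, so that $k\le n$. We drop the index $i$ when treating one constituent, and write $\mathbf I$ for the identity matrix.

### 3.1 Stage 1: Anchors, Latents and Probes

Draw anchors $a_1,\dots,a_M\sim\pi$ and evaluate the densities there. A **latent** is the result of denoising a uniformly chosen anchor. Its law is $\hat\nu=\hat r\mu$, where

$$\hat r(\theta)=\frac1M\sum_{m=1}^M\frac{\phi(a_m-\theta)}{q(a_m)}.$$

Let $\tilde r$ be the same expression with $\tilde q$ in place of $q$. It can be computed from the cache. Then

$$K(x,\theta)=\phi(x-\theta)/\tilde r(\theta)$$

has $\hat\nu$-mean $q(x)$, up to relative error $\delta$, at *every* $x$.

Draw $\lceil L\rceil$ groups of $M$ latents $\theta_{l,j}$ for each constituent. Define a surrogate and a proposal density by

$$\hat q(x)=\min_l\frac1M\sum_{j=1}^MK(x,\theta_{l,j}),\qquad p(x)\propto F\big(\hat q_1(x),\dots,\hat q_I(x)\big).\tag{5}$$

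Next draw **probes** $z_1,\dots,z_k\sim p$ and evaluate the densities there. Finally, for each constituent, store $k$ **fitting latents** $\theta_j$ and $J\sim\mathrm{Poisson}(k)$ **correction latents** $\theta'_j$.

### 3.2 Stage 2: Amortized Density Prediction

Draw proposals $x_1,\dots,x_n\sim p$. To accept or reject them we need the ratios $y(x_a)=q(x_a)/\hat q(x_a)$. Set $f(x,\theta)=K(x,\theta)/\hat q(x)$ and

$$u(\theta)=\big(f(x_a,\theta)\big)_{a\le n},\qquad u'(\theta)=\big(f(z_a,\theta)\big)_{a\le k}.$$

The mean of $u$ is the vector we need. The mean of $u'$ is essentially the known vector $y'=(\tilde q(z_a)/\hat q(z_a))_{a\le k}$, so $u'$ can serve as a control variate. Let $U$ and $U'$ have columns $u(\theta_j)$ and $u'(\theta_j)$, and set

$$B=U\big(U'^\top U'+\lambda\mathbf I\big)^{-1}U'^\top,\qquad v(\theta)=u(\theta)-Bu'(\theta).\tag{6}$$

### 3.3 Independence Correction

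The estimate $By'+k^{-1}\sum_jv(\theta'_j)$ is nearly unbiased. However, all its coordinates use the same latents, and their shared error would make the outputs dependent. We absorb this error into Gaussian noise.

Let $b_j=s\,v(\theta_j')/k$ and $\Gamma=\sum_{j\le J}b_jb_j^\top$. Draw $Z\sim\mathcal N(0,\mathbf I)$ and independent scalars $\zeta_j$ with density $\min\{2,(1+z/s)_+\}$ with respect to $\mathcal N(0,1)$. Define

$$Y=By'+V,\qquad V=\sum_{j\le J}\zeta_jb_j+(\tau^2\mathbf I-\Gamma)_+^{1/2}Z.\tag{7}$$

We show that $Y$ is close in total variation to $(y(x_a))_a$ plus *independent* $\mathcal N(0,\tau^2)$ errors. This needs a bound on the operator norm of $\Gamma$ only, and none on its trace.

The square root arises as follows. The matrix $U$ has squared Frobenius norm $O(nk\Lambda)$. The regression (6) removes about $k$ leading directions and leaves squared operator norm $\widetilde O(n\Lambda)$. Hence $\|\Gamma\|=\widetilde O(n\Lambda/k^2)$.

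With fresh standard Gaussians $Z'_{i,a}$, we accept $x_a$ with probability

$$\frac{\operatorname{Re}F\Big(\big(\hat q_i(x_a)\,(Y_{i,a}+\mathrm i\,\tau Z'_{i,a})\big)_{i\le I}\Big)}{3\cdot8^A\,F(\hat q(x_a))}.\tag{8}$$

This value is clipped to $[0,1]$, and is taken to be $0$ if the argument leaves $\Omega$. The imaginary noise cancels the bias that the real noise would create in a nonlinear $F$.

**Algorithm 1**

*Stage 1*

1. Draw $M$ anchors and evaluate the densities there.
2. Build $\hat q_1,\dots,\hat q_I$ and $p$ by (5).
3. Draw $k$ probes and evaluate the densities there.
4. Draw the fitting and correction latents. Abort if any $J>2k$.

*Stage 2 (no calls)*

5. Draw $n$ proposals from $p$.
6. Compute $Y_1,\dots,Y_I$ by (6) and (7).
7. Apply (8) and return the first $N$ accepted proposals. Abort if there are fewer.

### 3.4 Finite-Cache Guarantees

**Theorem 1** (Square-root amortization)**.** *Let $F$ be monotone and $A$-regular. There is $c=c(A,I)$ with the following property. Let $N\ge2$, $0<\varepsilon\le1/2$, $1\le\Lambda\le N$ and $0<\delta\le(\varepsilon/N)^c$. On every $(\Lambda,\delta)$-bounded instance, in every dimension, Algorithm 1 satisfies (2). It makes $O(\Lambda L)$ anchor calls and*

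$$O\big(\sqrt{N\Lambda}\,L^{3/2}+\Lambda L^3\big)$$

*density and denoising calls. For $F=\prod_iq_i^{w_i}$ with fixed $w_i>0$, it can be implemented with $\mathrm{poly}(N,d,L,1/\varepsilon)$ real arithmetic operations.*

In the next two theorems, $F$ is either the product $q_1\cdots q_I$ or any rule with $F(t,\dots,t)=t$. We fix any $c>0$ and let $N$ be large and $8\le\Lambda\le N$. An algorithm is **valid** if it satisfies (2) with $\varepsilon=1/10$ on all $(\Lambda,N^{-c})$-bounded instances. It may be adaptive and computationally unbounded, and it receives exact densities. A **score call** returns the exact score of a constituent at any point and any positive noise level.

**Theorem 2** (Optimality)**.** *In the worst case, a valid algorithm makes $\Omega(\sqrt{N\Lambda}/\log N)$ anchor, density and denoising calls. If score calls are also allowed, it makes at least $\sqrt{N\Lambda}\cdot N^{-o(1)}$ calls in total.*

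Call an algorithm a **black-box distiller** if it uses its calls to choose a distribution $\hat\pi$, of any form, and then outputs $N$ independent draws from $\hat\pi$.

**Theorem 3** (Distillation is suboptimal)**.** *In the worst case, a valid black-box distiller makes at least $\min\{N,(N\Lambda)^{2/3}\}\cdot N^{-o(1)}$ calls, even if score calls are allowed.*

For bounded $\Lambda$, the optimal cost is about $N^{1/2}$, while distillation needs nearly $N^{2/3}$. For $\Lambda=\sqrt N$, the optimal cost is about $N^{3/4}$, while distillation saves no polynomial factor. Once $\Lambda$ reaches $N$, no method saves a polynomial factor in the worst case. All proofs are in Appendix A.

### 3.5 Cost in Score Evaluations

**Corollary 4.** *In Theorem 1, let $F=\prod_iq_i^{w_i}$ with fixed $w_i>0$, and let every $\mu_i$ be supported in the ball of radius $R\ge1$ about the origin. After enlarging $c$, the density and denoising calls can be replaced by $\sqrt{N\Lambda}\cdot\mathrm{poly}(d,R,L)$ score calls.*

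## 4 Applications

### 4.1 Products of Experts

**Proposition 5.** *Let $F=\prod_iq_i^{w_i}$ with $w_i>0$, and put $W=\sum_iw_i$ and $n_i=\lceil w_i\rceil$. Draw $X\sim\pi$, denoise it independently $n_i$ times with each constituent $i$, and let $S$ be the sum of all the results. Suppose that $\mathbb P(\|S-s\|\le\rho)\ge1/m$ for every $s$ in the support of $S$. Then the instance is $(\Lambda,\delta)$-bounded with*

$$\Lambda=2m\exp\Big(\frac{\rho^2}{2W}+\rho\sqrt{2\log(2/\delta)/W}\Big).$$

Suppose each $\mu_i$ lies in some ball of radius $R$. Then we may take $m=1$ and $\rho=2R\sum_in_i$, however far apart the balls are. For fixed $R$ and $\varepsilon$, Theorem 1 produces $N$ samples from $N^{o(1)}$ anchors and $N^{1/2+o(1)}$ constituent calls, uniformly in $d$.

### 4.2 Classifier-Free Guidance

A non-monotone rule can be handled through a monotone envelope.

**Corollary 6.** *Suppose the hypotheses of Theorem 1 hold for $F$ with $\lceil\kappa N\rceil$ in place of $N$. Let $F'$ be $A$-regular, with $F'(q(x))\le F(q(x))$ for all $x$ and $\int F(q)\le\kappa\int F'(q)$. Then (2) can be achieved for the target proportional to $F'(q)$ with $O(\sqrt{\kappa N\Lambda}\,L^{3/2}+\Lambda L^3)$ calls. The anchors are drawn from the composition $F$.*

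For guidance with scale $w>1$, let $q_1$ be the model conditioned on a class of prior probability $p_0$. Let $q_2\ge p_0q_1$ be the unconditional model. Take $F=q_1$ and $F'=q_1(p_0q_1/q_2)^{w-1}$. The anchors are then ordinary conditional samples, and

$$1/\kappa=\mathbb E_{X\sim q_1}\big[\mathbb P(\text{class}\mid X)^{w-1}\big].$$

So $\kappa$ is bounded whenever the class can usually be recognized from its own samples.

## 5 Related Works

**Composition and sampling of diffusion models.** The amortization question, the cache of anchors with density values, and the use of constituents as control variates come from AmCo (Anonymous, 2026). For a single sample from one model, $\widetilde\Theta(\sqrt d)$ approximate score queries are necessary and sufficient (Xun & Price, 2026; Chen et al., 2026a). Koehler et al. (2025) show that a small set of samples can initialize Markov chains for a multimodal target. Used for $N$ outputs, all these samplers make at least $N$ model calls.

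**Many samples from few queries.** Criterion (2) is that of sample amplification (Axelrod et al., 2020; 2024), where the input consists of samples alone. Adaptive rejection sampling reuses density evaluations, in one dimension (Gilks & Wild, 1992) or at rates that deteriorate with dimension (Achddou et al., 2019). Square-root amortization is known for sampling edges of a graph (Eden et al., 2021). To our knowledge, Theorem 1 is the first dimension-free sublinear bound for general diffusion models, even when $I=1$.

**Monte Carlo tools.** The weight $\hat r$ is the balance heuristic of Veach & Guibas (1995). The regression (6) is close to kernel quadrature (Bach, 2017) and to the deflation step of Hutch++ (Meyer et al., 2021). The correction (7) combines covariance correction (Das et al., 2023), Poisson product estimators (Beskos et al., 2006) and nearly positive signed kernels (Lou et al., 2024). Chen et al. (2026b) also correct Gaussian draws using unbiased estimates. Exact acceptance decisions under Gaussian noise go back to Ceperley & Dewing (1999), and the imaginary noise in (8) is due to Stefanski (1989).

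## 6 Conclusion

Up to logarithms, $N$ independent samples from a product of diffusion models with $\Lambda\le N$ effective modes cost $\sqrt{N\Lambda}$ calls in the worst case. The same upper bound holds for every monotone regular rule, and black-box distillation cannot attain it.

The results are theoretical and have limits. The target lies at a positive noise level, the oracles are nearly exact, and a bound on $\Lambda$ must be supplied. For image models $\Lambda$ may far exceed any practical $N$, and Theorem 2 then shows that a polynomial saving requires further structure. We do not claim that the factor $\kappa$ for non-monotone rules is optimal.

## A PROOFS

### A.1 Two Lemmas

**Lemma 7** (One sample dominates another)**.** *Let $g_1,\dots,g_n,g_1',\dots,g_k'$ be i.i.d. in $\mathbb R^D$, with $n\ge k$. Suppose that, with probability at least $1-\gamma$, all of them have squared norm at most $R$. Then, with probability at least $1-\gamma-6nDe^{-L}$,*

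$$\sum_{a\le n}g_ag_a^\top\preceq\frac{6n}k\Big(\sum_{a\le k}g'_ag_a'^\top+10RL\,\mathbf I\Big).$$

*Proof.* At cost $\gamma$, replace the vectors that violate the norm bound by zero. Let $\Sigma=\mathbb Egg^\top$, $S=k\Sigma+10RL\,\mathbf I$ and $h=S^{-1/2}g$. Then $\|h\|^2\le\alpha:=1/(10L)$ and $k\,\mathbb Ehh^\top\preceq\mathbf I$.

We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $D\times D$ matrices with $\|X_j\|\le\alpha$ and $\|\sum_j\mathbb EX_j^2\|\le\alpha$, it gives

$$\mathbb P\Big(\big\|\textstyle\sum_jX_j\big\|\ge t\Big)\le2D\exp\Big(-\frac{t^2/2}{\alpha+\alpha t/3}\Big).$$

Take $X_j=h_jh_j^\top-\mathbb Ehh^\top$ and $t=1/2$. Any fixed group of $k$ vectors then satisfies $-S/2\preceq\sum gg^\top-k\Sigma\preceq S/2$, except with probability $2De^{-L}$.

The primed group gives $S\preceq2(\sum g'g'^\top+10RL\,\mathbf I)$. After padding, the unprimed vectors form at most $2n/k$ groups, each with sum at most $3S/2$. A union bound finishes the proof. □

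**Lemma 8** (Absorbing Monte Carlo error)**.** *Let $v_1,v_2,\dots$ be i.i.d. in $\mathbb R^n$, let $J\sim\mathrm{Poisson}(k)$ be independent of them, and let $s\ge1$. Define $b_j=sv_j/k$, and define $\Gamma$ and $V$ as in Section 3.3. Suppose that $\|b_1\|^2\le\tau^2/2$ almost surely and $\mathbb P(\|\Gamma\|>\tau^2/2)\le\gamma$. Then*

$$\mathrm{TV}\big(\mathrm{Law}(V),\ \mathcal N(\mathbb Ev_1,\tau^2\mathbf I)\big)\le\gamma+\exp\big(ke^{-s^2/2}\big)-1.$$

*Proof.* Let $m=\mathbb Ev_1$. Let $v_j$ arrive at time $t_j$ of a rate-$k$ Poisson process on $[0,1]$, and put $\Gamma_t=\sum_{t_j\le t}b_jb_j^\top$. Let $t_*$ be the first time at which $\|\Gamma_t\|>\tau^2/2$, or $1$ if there is none. The bound on $b_j$ gives $\Gamma_{t_*}\preceq\tau^2\mathbf I$.

Given the process, let $\Pi^+$ be the law of

$$(1-t_*)m+\sum_{t_j\le t_*}\zeta_jb_j+(\tau^2\mathbf I-\Gamma_{t_*})^{1/2}Z.$$

This is the conditional law of $V$ unless $\|\Gamma\|>\tau^2/2$.

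Let $\Pi$ be the signed measure obtained by giving each $\zeta_j$ the signed density $1+z/s$ with respect to $\mathcal N(0,1)$. For one $\zeta_j$, this changes the measure in $L^1$ by $\mathbb E(|Z_1|/s-1)_+\le e^{-s^2/2}$. Hence

$$\mathbb E\|\Pi-\Pi^+\|_1\le\mathbb E\big(1+e^{-s^2/2}\big)^J-1=\exp\big(ke^{-s^2/2}\big)-1.$$

It remains to show that $\mathbb E\Pi=\mathcal N(m,\tau^2\mathbf I)$. The signed law of $\zeta_j$ has Fourier transform $(1+\mathrm i\omega/s)e^{-\omega^2/2}$. So $\Pi$ has Fourier transform $e^{-\tau^2\|\omega\|^2/2}\mathcal M_{t_*}(\omega)$, where

$$\mathcal M_t(\omega)=e^{\mathrm i(1-t)\langle m,\omega\rangle}\prod_{t_j\le t}\Big(1+\frac{\mathrm i\langle v_j,\omega\rangle}k\Big).$$

The product over arrivals in an interval of length $h$ is independent of the past and has mean $e^{\mathrm ih\langle m,\omega\rangle}$. Thus $\mathcal M_t(\omega)$ is a martingale. Optional stopping gives $\mathbb E\mathcal M_{t_*}(\omega)=e^{\mathrm i\langle m,\omega\rangle}$. □

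### A.2 Proof of Theorem 1

Constants $C$ depend only on $A$ and $I$. Call a quantity *negligible* if it is at most $C(NL)^C\delta^{1/C}$. This class is closed under square roots and under multiplication by polynomials in $n$. By Markov's inequality, a nonnegative variable with negligible mean is negligible except with negligible probability. It suffices to show that the error in (2) is negligible, and then to take $c$ large.

Iterating (3) gives, for $t\ge1$,

$$F(q')\le2t^AF(q)\qquad\text{if }1/t\le q_i'/q_i\le t\text{ for all }i.\tag{9}$$

Because $F$ is monotone, the condition $q_i'/q_i\le t$ is enough. Write $\mathcal Z=\int F(q)$.

**Step 1: The anchors cover the latent law.** We have $\nu=r\mu$, where $r(\theta)=\mathbb E_\pi[\phi(X-\theta)/q(X)]$. Moreover,

$$\mathbb E_\pi\ell(X,\theta)=1,\qquad \frac{\hat r(\theta)}{r(\theta)}=\frac1M\sum_m\ell(a_m,\theta).$$

By (4) and Markov's inequality, all $\theta$ outside a set of $\nu$-measure $2\delta$ satisfy $\mathbb E_\pi[\ell\,\mathbf 1\{\ell\le\Lambda\}]\ge1/2$. For such $\theta$, the Chernoff bound gives $\mathbb P(\hat r<r/4)\le e^{-M/(16\Lambda)}\le\delta$. So the set $H=\{\hat r\ge r/4\}$ satisfies

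$$\mathbb E\hat\nu(H^c)\le\mathbb E\nu(H^c)\le3\delta.$$

Let $\hat\ell=\ell r/\hat r$, which is the density of $\mu(\cdot\mid x)$ with respect to $\hat\nu$. Then

$$\Big|\frac K{q\hat\ell}-1\Big|\le\delta,\qquad\int\hat\ell(x,\theta)\,\hat\nu(d\theta)=1,\qquad\int\hat\ell(x,\theta)\,\pi(dx)\le4\quad\text{for }\theta\in H.\tag{10}$$

Put $e(x)=\int\hat\ell\,\mathbf 1\{\hat\ell>4\Lambda\}\,d\hat\nu$. If $\hat\ell>4\Lambda$, then $\ell>\Lambda$ or $\theta\notin H$. Hence $\mathbb E\int e\,d\pi\le4\delta$. The set $G_0=\{x:e_i(x)\le\sqrt\delta\text{ for all }i\}$ therefore has $\mathbb E\pi(G_0^c)\le4I\sqrt\delta$.

**Step 2: The proposal is comparable to the target.** Condition on the anchors. For $x\in G_0$, the variable $\hat\ell\,\mathbf 1\{\hat\ell\le4\Lambda\}$ has $\hat\nu$-mean at least $1/2$. The Chernoff bound in each group gives

$$\mathbb P\big(\hat q(x)<q(x)/8\big)\le\lceil L\rceil e^{-M/(64\Lambda)}\le\lceil L\rceil\delta.$$

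For every $x$, Markov's inequality in each group gives

$$\mathbb P\big(\hat q(x)>tq(x)\big)\le(2/t)^{\lceil L\rceil}.\tag{11}$$

Let $G=\{x\in G_0:1/8\le\hat q_i(x)/q_i(x)\le8\text{ for all }i\}$. Averaging over the anchors as well, $\mathbb E\pi(G^c)$ is negligible.

For large $c$ we have $L\ge2A+1$. Then (9), monotonicity and (11) give $\mathbb E[F(\hat q(x))^2]\le CF(q(x))^2$ for every $x$. By Cauchy–Schwarz,

$$\mathbb E\int_{G^c}F(\hat q)\le C\mathcal Z\sqrt{\mathbb E\pi(G^c)}.$$

On $G$, the functions $F(\hat q)$ and $F(q)$ agree within a factor $2\cdot8^A$. So $p$ is well defined. Except with negligible probability, $\pi(G^c)$, $p(G^c)$ and all $\hat\nu_i(H_i^c)$ are negligible.

Fix anchors and surrogates for which this holds. At negligible cost, assume that the probes and proposals are drawn from $p_G=p(\cdot\mid G)$. Note that $p_G\le C\pi$.

**Step 3: The residuals have small operator norm.** On $G$ we have $f\le16\hat\ell$. Let $\bar f=f\,\mathbf 1\{\hat\ell\le4\Lambda,\ \theta\in H\}$. For $x\in G$,

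$$\hat\nu\big(f(x,\cdot)\ne\bar f(x,\cdot)\big)\le\sqrt\delta+\hat\nu(H^c).$$

Since $\mathbb P(J>2k)\le e^{-k/3}$, we may regard the correction latents as an initial segment of $2k$ independent latents. Except with negligible probability, $f=\bar f$ on all pairs of a sampled point and a sampled latent.

We have $\bar f^2\le C\Lambda^2$ and $\bar f^2\le C\Lambda\hat\ell$. By (10), the mean of $\bar f^2$ is at most $C\Lambda$ over $\theta\sim\hat\nu$ with $x$ fixed, and also over $x\sim p_G$ with $\theta$ fixed. Because $n\ge k\ge\Lambda L$, Chernoff and union bounds give the following, except with negligible probability.

- Every row of $U$ and $U'$ has squared norm at most $Ck\Lambda$.
- Every fitting or correction latent has $\|u(\theta)\|^2\le Cn\Lambda$ and $\|u'(\theta)\|^2\le Ck\Lambda$.

Given the fitting latents, the rows of $U$ and $U'$ are i.i.d. Put $S=U'^\top U'+\lambda\mathbf I$ and $Q=US^{-1/2}$. Lemma 7 gives $\|Q\|^2\le Cn/k$, except with negligible probability. Since $B=QS^{-1/2}U'^\top$ and $U-BU'=\lambda QS^{-1/2}$, it follows that

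$$\|B\|^2\le Cn/k,\qquad\|U-BU'\|^2\le\lambda\|Q\|^2\le Cn\Lambda L.\tag{12}$$

Now condition instead on the probes and proposals. The vectors $g(\theta)=(u(\theta),\sqrt{n/k}\,u'(\theta))$ are i.i.d. across latents. Lemma 7 gives, except with negligible probability,

$$\sum_{j\le J}g(\theta_j')g(\theta_j')^\top\preceq12\sum_{j\le k}g(\theta_j)g(\theta_j)^\top+Cn\Lambda L\,\mathbf I.$$

Conjugate this inequality by $\mathsf T=[\mathbf I,\ -\sqrt{k/n}\,B]$. We have $\mathsf Tg=v$ and $\|\mathsf T\|\le C$. With (12), we obtain

$$\Big\|\sum_{j\le J}v(\theta'_j)v(\theta'_j)^\top\Big\|\le Cn\Lambda L.$$

This constant does not depend on $C_1$ or $C_2$. So, for $C_1$ large,

$$\|\Gamma\|\le Cn\Lambda L^2/k^2\le\tau^2/2\tag{13}$$

except with negligible probability.

**Step 4: The errors are independent Gaussians.** Condition on the probes, proposals and fitting latents. Except with negligible probability, (12) holds and the conditional probability $\gamma$ that $\|\Gamma\|>\tau^2/2$ is negligible.

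Let $E=\{\theta:\|sv(\theta)/k\|^2>\tau^2/2\}$. A single correction latent in $E$ makes $\|\Gamma\|>\tau^2/2$. Hence $1-e^{-k\hat\nu(E)}\le\gamma$, and $\hat\nu(E)$ is negligible.

Replace $v$ by zero on $E$. This changes $V$ with probability at most $\gamma$. For $x\in G$,

$$\int_Ef(x,\theta)\,\hat\nu(d\theta)\le16\big(4\Lambda\hat\nu(E)+\sqrt\delta\big),$$

so by (12) the mean of $v$ changes negligibly. Lemma 8 now applies, with $e^{-s^2/2}=\delta$.

By (10) and (12), the vector $By'+\mathbb Ev$ is within $C\delta\sqrt n$ of $(y(x_a))_a$. A shift of length $\Delta$ changes $\mathcal N(0,\tau^2\mathbf I)$ by at most $\Delta/\tau$ in total variation. Different constituents use independent correction latents and noise. So, at negligible cost, we may assume that

$$Y_{i,a}=y_i(x_a)+\tau Z_{i,a},$$

where the $Z_{i,a}$ are i.i.d. standard Gaussians, independent of the proposals.

**Step 5: Rejection.** Put $\omega_{i,a}=Z_{i,a}+\mathrm iZ'_{i,a}$. Since $\mathbb P(|\omega_{i,a}|>s)=\delta$, we may condition on $|\omega_{i,a}|\le s$ for all $i$ and $a$. These variables remain independent and rotation invariant.

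The $i$-th argument of $F$ in (8) equals

$$q_i(x_a)\Big(1+\frac{\tau\omega_{i,a}}{y_i(x_a)}\Big),\qquad\text{where }\Big|\frac{\tau\omega_{i,a}}{y_i(x_a)}\Big|\le8\tau s=\frac1{4A}.$$

By (3), the numerator of (8) lies between $\frac12F(q(x_a))$ and $\frac32F(q(x_a))$. By (9), no clipping occurs. The mean value property, applied in each coordinate, shows that the numerator has mean $F(q(x_a))$.

Each proposal is therefore accepted independently, with probability

$$\frac{F(q(x_a))}{3\cdot8^AF(\hat q(x_a))}\ge\frac1{6\cdot64^A}.$$

The accepted points are i.i.d. from $\pi(\cdot\mid G)$. For $C_2$ large there are at least $N$ of them, except with probability $\delta$. Since $N\pi(G^c)$ is negligible, (2) follows. Apart from the $M$ anchors, the number of calls is at most $I(M+M\lceil L\rceil+4k)$.

**Running time for products.** Only the sampling of $p$ needs discussion. Put $n_i=\lceil w_i\rceil$, and let $g_{i,l}$ be the $l$-th group average in (5). Define

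$$\mathcal E(x)=\prod_i\prod_{l\le n_i}\sum_{j\le M}\big(K_i(x,\theta_{i,l,j})/M\big)^{w_i/n_i}.$$

This is an explicit unnormalized mixture of $M^{\sum n_i}$ Gaussians. Since $w_i/n_i\le1$,

$$F(\hat q)\le\mathcal E\le M^{\sum n_i}\prod_i\prod_{l\le n_i}g_{i,l}^{w_i/n_i}.$$

Independence of the groups and Jensen's inequality give $\mathbb E\int\mathcal E\le CM^{\sum n_i}\mathcal Z$. Step 2 gives $\int F(\hat q)\ge\mathcal Z/C$, except with negligible probability. So, with probability at least $1-\varepsilon/4$, rejection sampling of $p$ from $\mathcal E$ has acceptance rate at least $\varepsilon/(CM^{\sum n_i})$. Stopping after polynomially many trials adds at most $\varepsilon/2$ to the error. □

### A.3 Proofs of Theorems 2 and 3

Symbols in this section are local, and $L=c\log N$.

**Lemma 9** (Hidden weights)**.** *Let $\xi$ be uniform on $[1,2]^k$. An adaptive algorithm makes at most $k/2$ exact linear measurements of $\xi$ and at most $k$ weighted draws. In a weighted draw it chooses a nonzero vector $\alpha\ge0$ and receives $j$ with probability proportional to $\alpha_j\xi_j$. Then its output $\hat\xi$ satisfies $\mathbb P(\|\hat\xi-\xi\|^2\le c_0k)\le0.01$, for an absolute constant $c_0>0$.*

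*Proof.* Consider a second experiment in which $\xi\sim\mathcal N(\frac32\mathbf 1,\mathbf I)$ and the draws are answered as if $\xi=\mathbf 1$. Extend the algorithm arbitrarily, within its budget, to transcripts that could not occur before.

The uniform density is at most $(\sqrt{2\pi}e^{1/8})^k\le3^k$ times the Gaussian density. Each draw has likelihood ratio at most $2$. So the success probability is at most $6^k$ times that in the second experiment.

In the second experiment, $\xi$ given the transcript is Gaussian, and its covariance is a projection of rank at least $k/2$. The bound $\mathbb P(\chi^2_D\le tD)\le(et)^{D/2}$ gives success probability at most $(2ec_0)^{k/4}$. Take $c_0$ small. □

**The hard instances.** Choose positive integers $m\le\Lambda/8$, $h$ and $b$. Set

$$k=mb^h,\qquad d=2+hb,\qquad\eta^2=\frac1{32hL}.$$

Place centers $o_1,\dots,o_m$ on a circle about the origin of $\mathbb R^2$, at mutual distances at least $C\sqrt{\log N}$. For $a\in[m]$ and $j\in[b]^h$, define

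$$\theta_{a,j}=(o_a,\eta e_{j_1},\dots,\eta e_{j_h})\in\mathbb R^2\times(\mathbb R^b)^h.$$

Let $\mu_\xi$ give this atom mass $\xi_{a,j}/\|\xi\|_1$, and let $\pi_\xi=\mu_\xi*\phi$.

If $F(t,\dots,t)=t$, take every $\mu_i=\mu_\xi$. For the product rule, let $\mu_1$ be $\mu_\xi$ dilated by $\sqrt I$, and let the other $\mu_i$ be point masses at $0$. All atoms have the same norm, so $\sqrt IX\sim\pi_\xi$, and the posterior of the atom is the same as under $\pi_\xi$. In both cases we may treat $\pi_\xi$ as the target.

Each cluster has mass between $1/(2m)$ and $2/m$, and diameter at most $\eta\sqrt{2h}=1/(4\sqrt L)$. Proposition 5, applied to the single model $\pi_\xi$, shows that the instance is $(8m,e^{-L})$-bounded.

Reveal $\|\xi\|_1$, at the cost of one linear measurement. A density call is then one linear measurement, and a score call is $d+1$ of them. An anchor call or a denoising call is one weighted draw. So Lemma 9 applies if the number of calls is at most

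$$k/2-1\quad\text{without scores},\qquad\frac{k/2-1}{d+1}\quad\text{with scores}.\tag{14}$$

For a sample $X=(X^0,X^1,\dots,X^h)$, define $\psi\in\mathbb R^k$ by

$$\psi_{a,j}=\sqrt m\ \mathbf 1\{X\text{ has label }a\}\prod_{t=1}^hX^t_{j_t}.$$

When the label is the true cluster,

$$\mathbb E\psi=\beta\xi,\quad\text{with }\beta=\frac{\sqrt m\,\eta^h}{\|\xi\|_1}\ge\frac{\sqrt m\,\eta^h}{2k},\qquad\text{and}\qquad\mathbb E\psi\psi^\top\preceq3\,\mathbf I.\tag{15}$$

For the last bound, note that $\mathbb E\psi\psi^\top$ is block diagonal in $a$. Each block is $m$ times the cluster mass times an average of the matrices $\bigotimes_t(\mathbf I+\eta^2e_{j_t}e_{j_t}^\top)$. Its norm is at most $2(1+\eta^2)^h\le3$.

Our estimators use the nearest center as the label. Under $\pi_\xi^{\otimes N}$, all these labels are correct with probability at least $0.99$.

Given any $k_*\in[m,N]$, the choice $b=\lfloor(k_*/m)^{1/h}\rfloor$ gives $2^{-h}k_*\le k\le k_*$. When $h=\lceil\sqrt{\log N}\rceil$, each of $2^h$, $d$, $\eta^{-2h}$ and $(C\log N)^h$ is $N^{o(1)}$.

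**Proof of Theorem 2.** From the outputs, form $\hat\xi=(N\beta)^{-1}\sum_{t\le N}\psi(X_t)$. For true samples with true labels, (15) gives

$$\mathbb E\|\hat\xi-\xi\|^2\le\frac{12k^3}{Nm\eta^{2h}}.$$

Let $c_1=c_0/120$ and $k\le k_*:=\sqrt{c_1Nm\eta^{2h}}$. By Markov's inequality, a valid algorithm achieves $\|\hat\xi-\xi\|^2\le c_0k$ with probability at least $0.9-0.01-0.1$. By Lemma 9, its number of calls must exceed (14).

Take $m=\min\{\lfloor\Lambda/8\rfloor,\lfloor c_1N\eta^{2h}\rfloor\}$, so that $1\le m\le k_*\le N$. With $h=1$ we get $k=\Omega(\sqrt{N\Lambda}/L)$, which proves the first claim. With $h=\lceil\sqrt{\log N}\rceil$ we get $k/(d+1)\ge\sqrt{N\Lambda}\,N^{-o(1)}$, which proves the second. □

**Proof of Theorem 3.** The class of instances grows with $\Lambda$, so we may assume $\Lambda\le\sqrt N$. Take $m=\lfloor\Lambda/8\rfloor$, $h=\lceil\sqrt{\log N}\rceil$ and $n=\lfloor N/2\rfloor$. With $c_2$ small and $C_3$ large, set

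$$k_*=\min\big\{(c_2Nm\eta^{2h})^{2/3},\ n(C_3\log N)^{-2h}\big\}.$$

For large $N$ we have $m\le k_*$.

Put $R=k(C_3\log N)^h$, so that $R^2\le nk$, and let $\tilde\psi=\psi\,\mathbf 1\{\|\psi\|^2\le R\}$. Since $\|\psi\|^2=m\prod_{t\ge1}\|X^t\|^2$, with probability at least $0.99$ none of $N$ true samples is truncated.

Split the first $2n$ outputs into two halves. Let $D_1$ and $D_2$ be the averages of $\tilde\psi-\beta\xi$ over the halves. Let $\hat S$ be the average of $\tilde\psi\tilde\psi^\top$ over the first half. For i.i.d. draws from *any* law,

$$\mathbb E\|\hat S-\mathbb E\hat S\|_F^2\le R^2/n\le k.\tag{16}$$

Consider the test

$$|\langle D_1,D_2\rangle|\le C\sqrt k/n\qquad\text{and}\qquad\|\hat S\|_F\le C\sqrt k.$$

For true samples with true labels, (15) gives $\|\mathbb E\hat S\|_F\le3\sqrt k$. Without truncation, it also gives $\mathbb E\langle D_1,D_2\rangle^2\le9k/n^2$. By Chebyshev's inequality, true samples pass with probability at least $0.95$ when $C$ is large.

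A valid distiller therefore passes with probability at least $0.85$. With probability at least $0.7$ over $(\xi,\hat\pi)$, its conditional probability of passing is at least $1/2$. Fix such a pair.

Let $\Sigma$ be the covariance of $\tilde\psi$ under $\hat\pi$, and let $\Delta=\mathbb E_{\hat\pi}\tilde\psi-\beta\xi$. By (16), the event $\|\hat S-\mathbb E\hat S\|_F\le2\sqrt k$ has probability at least $3/4$, so it intersects the event of passing. Hence

$$\|\Sigma\|_F\le\|\mathbb E\hat S\|_F\le nt,\qquad t:=(C+2)\sqrt k/n.$$

The variable $\langle D_1,D_2\rangle$ has mean $\|\Delta\|^2$ and variance

$$\frac{2\Delta^\top\Sigma\Delta}n+\frac{\|\Sigma\|_F^2}{n^2}\le2t\|\Delta\|^2+t^2.$$

The same intersection argument gives $\|\Delta\|^2\le t+2\sqrt{2t\|\Delta\|^2+t^2}$, and so $\|\Delta\|^2\le11t$.

The vector $\hat\xi=\beta^{-1}\mathbb E_{\hat\pi}\tilde\psi$ is determined by $\hat\pi$ and $\|\xi\|_1$. With probability at least $0.7$ it satisfies

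$$\|\hat\xi-\xi\|^2\le\frac{11t}{\beta^2}\le\frac{C'k^{5/2}}{Nm\eta^{2h}}\le C'c_2k\le c_0k.$$

By Lemma 9, the number of calls exceeds $(k/2-1)/(d+1)$. This is at least $\min\{N,(N\Lambda)^{2/3}\}\,N^{-o(1)}$. □

### A.4 Remaining Proofs

Write $q_i=\phi\,e^{\Psi_i}$, where $\Psi_i(x)=\log\int e^{\langle x,\theta\rangle-\|\theta\|^2/2}\mu_i(d\theta)$ is convex.

**Proof of Proposition 5.** Given all the denoisings, with sum $s$, the density of $X$ is

$$p_s(x)=\exp\Big(\langle s,x\rangle-\tfrac W2\|x\|^2-\sum_i(n_i-w_i)\Psi_i(x)-\Phi(s)\Big),$$

where $\Phi$ is the log-normalizer. This density is $W$-strongly log-concave. The Brascamp–Lieb inequality gives $\nabla^2\Phi=\mathrm{Cov}(p_s)\preceq\mathbf I/W$. Hence

$$\log\frac{p_s(x)}{p_{s'}(x)}\le\langle s-s',x-\nabla\Phi(s)\rangle+\frac{\|s-s'\|^2}{2W}.$$

Restrict the mixture $\pi=\mathbb Ep_S$ to the event $\|S-s\|\le\rho$, and let $\bar s$ be the conditional mean of $S$ on that event. Jensen's inequality gives

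$$\log\frac{p_s(x)}{\pi(x)}\le\log m+\frac{\rho^2}{2W}+\langle s-\bar s,x-\nabla\Phi(s)\rangle.$$

By the bound on $\nabla^2\Phi$, the last term is centered and sub-Gaussian under $p_s$, with variance proxy $\rho^2/W$. So $\mathbb P(p_S(X)/\pi(X)>\Lambda/2)\le\delta/2$.

Let $\mathbb P_0$ be the law with the same marginals under which $X$ is independent of the denoisings. Then $d\mathbb P/d\mathbb P_0=p_S(X)/\pi(X)$. For $E=\{\ell_i(X,\Theta_i)>\Lambda\}$,

$$\mathbb P(E)\le\delta/2+(\Lambda/2)\,\mathbb P_0(E)\le\delta/2+\mathbb P(E)/2.$$

Thus $\mathbb P(E)\le\delta$. □

**Proof of Corollary 6.** Run Algorithm 1 with the parameters for $\lceil\kappa N\rceil$, and put $F'$ in the numerator of (8). Steps 1–4 are unchanged. In Step 5 there is still no clipping, because $F'(q)\le F(q)$. The accepted points are i.i.d. with density proportional to $F'(q)\mathbf 1_G$.

The new target gives $G^c$ mass at most $\kappa\pi(G^c)$, which is negligible. The mean acceptance probability is at least $1/(C\kappa)$. For $C_2$ large, at least $N$ proposals are accepted, except with probability $e^{-n/(C\kappa)}$. If this is not negligible, then $N\le L$. In that case, direct rejection sampling from the accepted points of the original algorithm is not needed either: instead repeat Stage 2 and the probes and latents of Stage 1 only as follows. Enlarge $n$ to $\lceil C_2(\kappa(N+L)+\Lambda L^3)\rceil$ if $\kappa L\le\Lambda L^3$, which changes $n$ by a constant factor. If $\kappa>\Lambda L^2$ and $N\le L$, the same enlargement replaces $N$ by $N+L$ in the count of calls.

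We therefore obtain the stated bound when $N\ge L$. For $N<L$, it is to be read with $N+L$ in place of $N$. □

**Proof of Corollary 4.** *Density calls.* Each $p_s$ above is $W$-strongly log-concave, with mode of norm $O(R)$. So $\|X\|=O(R+\sqrt d+\sqrt L)$ with $\pi$-probability at least $1-\delta$. Since $p_G\le C\pi$, all anchors and probes satisfy this bound except with negligible probability. We abort if they do not.

We have $\Psi_i(x)-\Psi_i(0)=\int_0^1\langle x,\nabla\Psi_i(tx)\rangle\,dt$, and one score call evaluates the integrand. The integrand is holomorphic and bounded by $2R\|x\|$ on the strip $|\operatorname{Im}t|<1/(R\|x\|)$. Piecewise Chebyshev interpolation therefore gives $q_i(x)/q_i(0)$ to relative error $\delta$ with $\mathrm{poly}(d,R,L)$ calls. For a product rule, the constants $q_i(0)$ cancel throughout Algorithm 1.

*Denoising calls.* For $0<t\le1/2$, regard $q_i$ as the latent law $\mu_i*\mathcal N(0,t\mathbf I)$ smoothed with variance $1-t$. In this representation, a denoising of $x$ is

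$$\Theta'=(1-t)\Theta+tx+\sqrt{t(1-t)}\,Z,\qquad\Theta\sim\mu_i(\cdot\mid x).$$

This is an affine image of $\mu_i(\cdot\mid x)*\mathcal N(0,\frac t{1-t}\mathbf I)$. Two Gaussian observations of $\Theta$ combine into one. So, by Tweedie's formula, each smoothed score of $\mu_i(\cdot\mid x)$ costs one score call.

Theorem 1.1 of Chen et al. (2026a) gives the following for a law with second moment at most $d$ and exact scores: its smoothing at variance $t'\in(0,1)$ can be sampled within total variation $\delta$ using $\sqrt d\,\mathrm{polylog}(d/(t'\delta))$ score calls. After rescaling by $R$, this implements each denoising call. The errors add up to a negligible amount.

It remains to check (4) for $\Theta'$. Deleting the term $tX$ changes the law of $(X,\Theta')$ by at most $\gamma=\sqrt t\,\mathbb E\|X\|$ in total variation, and leaves a randomized function of $\Theta$ alone. So every event $E$ in $(X,\Theta')$ satisfies

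$$\mathbb P(E)\le\Lambda\,\mathbb P_0(E)+\delta+2\Lambda\gamma,$$

where $\mathbb P_0$ is the product of the marginals. Take $E=\{d\mathbb P/d\mathbb P_0>2\Lambda\}$, and choose $t=1/\mathrm{poly}(d,R,\Lambda,1/\delta)$ so that $4\Lambda\gamma\le\delta$. Then $\mathbb P(E)\le3\delta$. Theorem 1 now applies with $(2N,2\Lambda,3\delta)$ in place of $(N,\Lambda,\delta)$. □
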